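# A Converse to (ε, δ)-Group Privacy and the Price of Black-Box Conversion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mechanism satisfies $(m,\epsilon,\delta)$-group privacy (GP) if changing any $m$ records barely changes its output distribution. The textbook route to GP is to enforce differential privacy (DP) with parameter $\epsilon/m$ and apply a black-box conversion. This conversion is known to be wasteful for particular subsampled mechanisms. We ask how much it can waste when both approaches may use any mechanism.

Call one mechanism a surrogate of another if their output probabilities always agree within a factor $e^{2\epsilon}$. We prove that every $(m,\epsilon,\delta)$-GP mechanism over a countable record universe has a surrogate whose $m$ independent runs jointly satisfy $(4\epsilon,(4m+e^{4\epsilon})\sqrt\delta)$-DP.

We also find the best guarantee for a single run. Suppose that $\epsilon\le1$, that there are $n\ge Cm$ records for an absolute constant $C$, and that $\delta\le(\epsilon/(1800n))^4$. The smallest $\epsilon'$ for which an $(\epsilon',1800\sqrt\delta)$-DP surrogate always exists is
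$$\Theta\Big(\frac{\epsilon}{m}\max\Big\{1,\ \frac{\ln\binom nm}{\ln(1/\delta)}\Big\}\Big).$$
The maximum in this formula is also the worst-case sample overhead of black-box conversion in statistical tasks, provided that $n/m$ exceeds a fixed polynomial in $\ln(1/\delta)/\epsilon$ and that $\delta$ may be relaxed to about $\sqrt\delta$. Our surrogates need not be computationally efficient.

## 1 INTRODUCTION

Differential privacy protects one record, whereas many applications must protect a family, a club, or a set of customers. Group privacy meets this need by protecting every set of at most $m$ records. It is usually obtained from the group privacy lemma [8], which joins two datasets by $m$ single-record changes and adds up the losses.

Jiang, Luo, Yang, and Xiao [13] argue that GP should be analyzed directly. For several subsampled mechanisms, their direct analysis requires much less noise than a generic conversion. Such comparisons fix the mechanism and vary its analysis. They leave open whether a better DP mechanism, followed by the best generic conversion, would have done equally well.

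Answering this requires a *converse* to the group privacy lemma: a way to turn any GP mechanism into one with similar outputs and much stronger individual privacy. For $\delta=0$, one can smooth the log-densities by Lipschitz extension, in the manner of [3]. For $\delta>0$, this argument breaks down. Each pair of datasets has its own exceptional event of probability $\delta$, and these events together may cover the output space.

**Main observation.** The exceptional events need not be removed all at once. The search for a more private mechanism is a convex feasibility problem, and every potential certificate of infeasibility defines a random walk on datasets. It suffices to smooth the mechanism along $m$ steps of that walk. This compares a dataset with one *random* dataset, so no union bound over groups is needed.

**Our contributions.** All results assume a countable record universe, and no bound depends on its size or on the output space.

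1. *Group privacy implies composition.* Every $(m,\epsilon,\delta)$-GP mechanism can be reweighted by factors within $e^{\pm2\epsilon}$ so that $m$ independent runs are jointly $(4\epsilon,(4m+e^{4\epsilon})\sqrt\delta)$-DP (Theorem 3.1). As a consequence, for $\epsilon\le1$ and $m\le d$, an unbiased GP release of any $d$-dimensional query with spherical noise needs $\Omega(\sqrt m)$ times the error achievable under this DP guarantee (Theorem 4.1).

2. *The optimal individual guarantee.* Let $\epsilon\le1$, $\delta'\ge1800\sqrt\delta$, and $H=\min\{n,\epsilon/\delta'\}/m\ge9$. Such a reweighting can always achieve $(32\epsilon/\kappa,\delta')$-DP, where $\kappa=\min\{m,\ln(1/\delta)/\ln H\}$ (Theorem 3.2). This is optimal up to a constant factor when $H$ is large enough and either $H\ge\kappa^2$ or $\delta'\le\epsilon\delta^{1/4}/n$ (Theorem 3.3). The extremal example is a subsampled randomized response mechanism.

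3. *The price of black-box conversion.* Let $\epsilon\le1$, $n\ge9m$, and $\delta\le1/n$, and define $\kappa$ with $H=n/m$. Any statistical task solved under GP with $n$ samples is solved by black-box conversion with $O(nm/\kappa)$ samples, with $\delta$ replaced by $O(\kappa\sqrt\delta)$ and a constant-factor increase in failure probability. If $n/m\ge(720\kappa/\epsilon)^4$, some task forces this overhead on every black-box conversion (Theorem 4.2).

In particular, take constant $\epsilon\le1$, large $n$, $m\le n^{0.99}$, and inverse-polynomial $\delta\le1/n$. There is then a task for which groups of size $m$ cost only a constant factor more samples than individuals, while every black-box conversion costs a factor $\Omega(m)$.

## 2 PRELIMINARIES

### 2.1 Group Privacy

A dataset is a tuple of $n$ records from a countable universe, and $1\le m\le n$. Two datasets are *$m$-neighbors* if they differ in at most $m$ positions. Throughout, $\epsilon>0$ and $0<\delta<1$.

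**Definition 2.1** (Group privacy). *A mechanism $\mathcal A$ satisfies $(m,\epsilon,\delta)$-GP if, for all $m$-neighbors $D,D'$ and all events $O$,*
$$\Pr[\mathcal A(D)\in O]\le e^\epsilon\Pr[\mathcal A(D')\in O]+\delta .$$
*The case $m=1$ is $(\epsilon,\delta)$-DP.*

There are countably many datasets, so the outputs $\mathcal A(D)$ have densities $f_D$ with respect to a common probability measure. Integrals are taken against this measure. Definition 2.1 is equivalent to
$$\int(f_D-e^\epsilon f_{D'})_+\le\delta\qquad\text{for all $m$-neighbors } D,D'. \tag{1}$$
For a function $u$ on the output space, $[u]_D$ denotes $u$ clipped pointwise to the interval $[e^{-\epsilon}f_D,\ e^\epsilon f_D]$.

**Definition 2.2** (Surrogate). *A mechanism $\mathcal B$ is a $\lambda$-surrogate of $\mathcal A$ if, for all $D$ and $O$,*
$$e^{-\lambda}\Pr[\mathcal A(D)\in O]\le\Pr[\mathcal B(D)\in O]\le e^{\lambda}\Pr[\mathcal A(D)\in O].$$

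A surrogate preserves every failure probability and every expected nonnegative loss up to the factor $e^\lambda$. Slack of order $\epsilon$ is needed in any converse. Indeed, randomized response applied to the parity of all records is $\epsilon$-private for every group size, and its $\lambda$-surrogates have likelihood ratio at least $e^{\epsilon-2\lambda}$ on datasets that differ in one bit.

### 2.2 From DP to GP

**Lemma 2.1** (Group privacy lemma [8]). *An $(\epsilon',\delta')$-DP mechanism satisfies $(j,\ j\epsilon',\ je^{j\epsilon'}\delta')$-GP for every $j$.*

Other conversions start from Rényi DP [17] or $f$-DP [7]. To cover all of them, define an *individual guarantee* to be a symmetric relation between distributions that is preserved when the same randomized map is applied to both. A mechanism meets the guarantee if its outputs on 1-neighbors are related. The guarantee *converts to* $(m,\epsilon,\delta)$-GP if every mechanism that meets it satisfies $(m,\epsilon,\delta)$-GP.

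**Lemma 2.2.** *Let $\epsilon\le1$ and $\delta\le\epsilon/16$. If an individual guarantee converts to $(m,\epsilon,\delta)$-GP, then every mechanism that meets it is $(5\epsilon/m,\ 2\delta/m)$-DP.*

PROOF. See Appendix B. □

Thus every black-box conversion requires an individual parameter of order $\epsilon/m$.

## 3 MAIN RESULTS

Section 3.1 states the two converses. Sections 3.2 and 3.3 prove them, and Section 3.4 establishes tightness.

### 3.1 General Converses

**Theorem 3.1** (Group privacy implies composition). *Every $(m,\epsilon,\delta)$-GP mechanism has a $2\epsilon$-surrogate $\mathcal B$ such that releasing $m$ independent runs of $\mathcal B$ satisfies $\big(4\epsilon,\ (4m+e^{4\epsilon})\sqrt\delta\big)$-DP.*

**Theorem 3.2** (Individual guarantee). *Let $\epsilon\le1$ and $\delta'\ge1800\sqrt\delta$. Define*
$$H=\frac1m\min\Big\{n,\frac{\epsilon}{\delta'}\Big\},\qquad \kappa=\min\Big\{m,\frac{\ln(1/\delta)}{\ln H}\Big\},$$
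*and assume $H\ge9$. Every $(m,\epsilon,\delta)$-GP mechanism on $n$ records has a $2\epsilon$-surrogate that satisfies $(32\epsilon/\kappa,\ \delta')$-DP.*

These assumptions give $H\le\delta^{-1/2}$, so $\kappa\ge1$.

### 3.2 Proof of the Composition Converse

We first prove a moment bound, which is a form of approximate Rényi DP [5, 18]. The original mechanism need not have any finite Rényi divergence.

**Lemma 3.1.** *Let $\mathcal A$ be $(m,\epsilon,\delta)$-GP, let $\alpha>1$, and put $\gamma=4\delta e^{2\alpha\epsilon}$. Then $\mathcal A$ has a $2\epsilon$-surrogate, with densities $b_D$, that has the following property. For every ordered pair $(D,D')$ of 1-neighbors, some function $\tilde b$ that vanishes wherever $b_D$ does satisfies*
$$0\le\tilde b\le b_{D'},\qquad\int\tilde b\ge1-\gamma,\qquad\int\tilde b^{\alpha}b_D^{1-\alpha}\le e^{2\alpha\epsilon/m}. \tag{2}$$

PROOF. **A convex system.** Put $\eta=2\delta e^{2(\alpha-1)\epsilon}$. Let $\mathcal C$ be the set of families of integrable functions, one $g_D$ for each dataset and one $h_{D,D'}$ for each ordered pair of 1-neighbors, such that
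$$e^{-\epsilon}f_D\le g_D\le e^\epsilon f_D,\qquad 0\le h_{D,D'}\le\min\{g_{D'},e^\epsilon f_D\},\qquad\int(g_{D'}-h_{D,D'})\le\eta. \tag{3}$$
On $\mathcal C$, define
$$\Psi_{D,D'}=\int h_{D,D'}^{\alpha}\,g_D^{1-\alpha}-e^{\alpha\epsilon/m}\int g_D ,$$
where the first integrand is zero on $\{f_D=0\}$. We seek a point of $\mathcal C$ at which every $\Psi_{D,D'}$ is nonpositive.

Give each coordinate the weak topology of $L^1$. Order intervals in $L^1$ are weakly compact by the Dunford–Pettis theorem, and the constraints (3) are linear and weakly closed. Hence $\mathcal C$ is convex and, by Tychonoff's theorem, compact.

Each $\Psi_{D,D'}$ is convex because $x^\alpha y^{1-\alpha}$ is jointly convex. It is also Lipschitz in the $L^1$ norms of its two arguments, since $h_{D,D'}\le e^{2\epsilon}g_D$. It is therefore weakly lower semicontinuous. By Lemma A.1, it suffices to fix finitely supported weights $\omega(D,D')\ge0$ and find a point of $\mathcal C$ with
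$$\sum_{D,D'}\omega(D,D')\,\Psi_{D,D'}\le0. \tag{4}$$

**Smoothing along a random walk.** Consider the Markov chain that moves from $D$ to $D'$ with probability $P(D,D')$ proportional to $\omega(D,D')$. It stays at $D$ if all these weights vanish. Let $\beta=e^{-\alpha\epsilon/m}$. Draw an independent time $L\in\{0,\dots,m-1\}$ with $\Pr[L=t]=c\beta^t$, where $c$ is the normalizing constant. Let $Y_D$ be the position after $L$ steps from $D$. Define, pointwise on the output space,
$$g_D=\big(\mathbb E\,[f_{Y_D}]_D^{\alpha}\big)^{1/\alpha},\qquad \tilde g_{D,D'}=\big(\mathbb E\,[f_{Y_{D'}}]_D^{\alpha}\big)^{1/\alpha},\qquad h_{D,D'}=\min\{g_{D'},\tilde g_{D,D'}\}.$$
In $\tilde g_{D,D'}$, the walk starts at $D'$ but the clipping uses $D$. The first two constraints in (3) hold by construction.

For the third, write $F=f_{Y_{D'}}$, $U=[F]_{D'}$, and $V=[F]_D$. At an output where $g_{D'}>0$, Hölder's inequality gives $\mathbb E[U^{\alpha-1}V]\le g_{D'}^{\alpha-1}\tilde g_{D,D'}$. Since $U\le e^{2\epsilon}g_{D'}$, we obtain
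$$g_{D'}-\tilde g_{D,D'}\le\mathbb E\big[(U/g_{D'})^{\alpha-1}(U-V)\big]\le e^{2(\alpha-1)\epsilon}\,\mathbb E(U-V)_+ .$$
Moreover,
$$(U-V)_+\le(e^{-\epsilon}f_{D'}-F)_++(F-e^\epsilon f_D)_+ .$$
The dataset $Y_{D'}$ is an $m$-neighbor of both $D'$ and $D$. By (1), each term on the right has integral at most $\delta$. This proves the third constraint.

To verify (4), fix $D$, let $(X_t)$ be the chain started at $D$, and put $a_t=\mathbb E[f_{X_t}]_D^\alpha$. Then $g_D^\alpha=c\sum_{t<m}\beta^ta_t$. The Markov property gives
$$\sum_{D'}P(D,D')\,\tilde g_{D,D'}^{\alpha}=c\sum_{t<m}\beta^ta_{t+1}=\beta^{-1}\big(g_D^\alpha+c(\beta^ma_m-a_0)\big)\le\beta^{-1}g_D^\alpha ,$$
because $a_0=f_D^\alpha$ and $a_m\le e^{\alpha\epsilon}f_D^\alpha$. Multiplying by $g_D^{1-\alpha}$ and integrating over $\{f_D>0\}$ yields $\sum_{D'}P(D,D')\Psi_{D,D'}\le0$. Summing over $D$, with its total outgoing weight as coefficient, proves (4).

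**Normalization.** Now take a point of $\mathcal C$ at which every $\Psi_{D,D'}\le0$. Put $Z_D=\int g_D\in[e^{-\epsilon},e^\epsilon]$ and $b_D=g_D/Z_D$. These densities define a $2\epsilon$-surrogate.

Hölder's inequality and $\Psi_{D',D}\le0$ give $\int h_{D',D}\le e^{\epsilon/m}Z_{D'}$. By (3), it follows that $Z_D\le e^{\epsilon/m}(Z_{D'}+\eta)$. Set $\tilde b=h_{D,D'}/(Z_{D'}+\eta)$. Then $\tilde b\le b_{D'}$, the function $\tilde b$ vanishes wherever $b_D$ does, and
$$\int\tilde b\ge\frac{Z_{D'}-\eta}{Z_{D'}+\eta}\ge1-2e^\epsilon\eta\ge1-\gamma .$$
Finally, $\Psi_{D,D'}\le0$ gives
$$\int\tilde b^\alpha b_D^{1-\alpha}\le e^{\alpha\epsilon/m}\Big(\frac{Z_D}{Z_{D'}+\eta}\Big)^{\alpha}\le e^{2\alpha\epsilon/m}.\qquad\square$$

PROOF OF THEOREM 3.1. If $\delta\ge e^{-8\epsilon}$, then $e^{4\epsilon}\sqrt\delta\ge1$ and there is nothing to prove. Otherwise, apply Lemma 3.1 with
$$\alpha=\frac{\ln(1/\delta)}{4\epsilon}>2,\qquad\text{so that}\qquad\gamma=4\sqrt\delta. \tag{5}$$
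The product $\tilde b^{\otimes m}$ lies below $b_{D'}^{\otimes m}$ and has mass at least $1-m\gamma$. Its ratio to $b_D^{\otimes m}$ has $\alpha$-th moment at most $e^{2\alpha\epsilon}$. Since $(r-e^{4\epsilon})_+\le e^{-4\epsilon(\alpha-1)}r^\alpha$ for $r\ge0$,
$$\int\big(b_{D'}^{\otimes m}-e^{4\epsilon}b_D^{\otimes m}\big)_+\le m\gamma+e^{2\alpha\epsilon-4\epsilon(\alpha-1)}=(4m+e^{4\epsilon})\sqrt\delta.\qquad\square$$

**Remark.** The proof uses only that 1-neighborhood is symmetric and that (1) holds between datasets joined by at most $m$ steps. It therefore also covers unbounded GP, provided that the $m$ changes may mix insertions and deletions.

### 3.3 Proof of the Individual Guarantee

Lemma 3.1 handles the case $\epsilon/\delta'\le n$. For smaller $\delta'$, we use an explicit construction. It applies the interleaving idea of the shifted inverse mechanism [10], after a monotonization in the spirit of [15], to the density at each output.

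**Lemma 3.2.** *For every integer $1\le k\le m$, every $(m,\epsilon,\delta)$-GP mechanism on $n$ records has a $2\epsilon$-surrogate that satisfies $\big(4\epsilon/k,\ 12e^{5\epsilon}(9n/m)^k\delta\big)$-DP.*

PROOF. Divide the positions into $N=\lceil n/\lfloor m/k\rfloor\rceil$ blocks of size at most $\lfloor m/k\rfloor$. Then $k\le N\le3kn/m$. The number $M$ of sets of at most $k$ blocks satisfies $M\le(eN/k)^k\le(9n/m)^k$.

For such a set $T$, obtain $D^T$ by overwriting every position in these blocks with one fixed record. It is an $m$-neighbor of $D$. For $0\le i\le k$, define pointwise
$$v_i(D)=\max_{|S|\le i}\ \min_{T\supseteq S,\ |T|\le k}f_{D^T}.$$
These functions are nondecreasing in $i$.

Suppose that $D$ and $D'$ differ only in block $\ell$, and let $i<k$. Adding $\ell$ to $S$ cannot decrease the inner minimum, and it makes that minimum the same for both datasets. Hence
$$v_i(D)\le v_{i+1}(D'). \tag{6}$$
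Define
$$u_D=\max_{0\le i<k}e^{-2\epsilon i/k}v_i(D),\qquad E_D=\big(v_k(D)-e^\epsilon f_D\big)_++\big(e^{-\epsilon}f_D-v_0(D)\big)_+ .$$
Summing (1) over the $M$ sets $T$ gives $\int E_D\le2M\delta$. We also have $v_0(D)\le u_D\le v_k(D)$ and $e^{-2\epsilon}v_k(D)\le v_0(D)+E_D$. By (6),
$$u_D\le e^{2\epsilon/k}\max\{u_{D'},\,e^{-2\epsilon}v_k(D')\}\le e^{2\epsilon/k}(u_{D'}+E_{D'}).$$

Let $g_D=[u_D]_D$. Since $|g_D-u_D|\le E_D$, it follows that
$$\int\big(g_D-e^{2\epsilon/k}g_{D'}\big)_+\le\eta:=6e^{2\epsilon}M\delta ,$$
and the same holds with $D$ and $D'$ exchanged. Dividing $g_D$ by $Z_D=\int g_D\in[e^{-\epsilon},e^\epsilon]$ defines a $2\epsilon$-surrogate $\mathcal B$. We have $Z_{D'}/Z_D\le e^{2\epsilon/k}+e^\epsilon\eta$, so
$$\Pr[\mathcal B(D)\in O]\le e^{2\epsilon/k}\frac{Z_{D'}}{Z_D}\Pr[\mathcal B(D')\in O]+e^\epsilon\eta\le e^{4\epsilon/k}\Pr[\mathcal B(D')\in O]+2e^{3\epsilon}\eta.\qquad\square$$

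PROOF OF THEOREM 3.2. **Case 1: $H=\epsilon/(m\delta')$.** The assumptions imply $\delta<e^{-8}$, so we may apply Lemma 3.1 with the parameters (5). Put $\Lambda=e^{2\alpha\epsilon/m}$ and $r=\tilde b/b_D$, and take expectations under $b_D$. The function $\phi(r)=r^\alpha-1-\alpha(r-1)$ is nonnegative and convex. By (2),
$$\mathbb E\,\phi(r)\le\Lambda-1+\alpha\gamma\le\alpha(2\epsilon\Lambda/m+\gamma).$$
Choose $r_0>1$ with $r_0^{\alpha-1}=\Lambda H^2$. The tangent at $r_0$ gives
$$\phi(r)\ge\alpha(r_0^{\alpha-1}-1)(r-r_0)_+\ge4\alpha\Lambda H\,(r-r_0)_+ .$$
Consequently,
$$\int(b_{D'}-r_0b_D)_+\le\gamma+\frac{2\epsilon\Lambda/m+\gamma}{4\Lambda H}\le2\gamma+\frac{\delta'}2\le\delta'.$$
Since $\alpha>2$, the resulting privacy parameter is
$$\ln r_0=\frac{2\alpha\epsilon/m+2\ln H}{\alpha-1}\le\frac{4\epsilon}m+\frac{16\epsilon\ln H}{\ln(1/\delta)}\le\frac{20\epsilon}\kappa .$$

**Case 2: $H=n/m$.** If $\kappa<4$, the original mechanism suffices. Otherwise, apply Lemma 3.2 with $k=\lfloor\kappa/4\rfloor\ge\kappa/8$. We have $(9H)^k\le H^{\kappa/2}\le\delta^{-1/2}$ and $12e^5<1800$. In either situation, the surrogate satisfies
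$$\big(\min\{4,\,32\epsilon/\kappa\},\ 1800\sqrt\delta\big)\text{-DP}. \tag{7}$$
This case uses only $\epsilon\le1$ and $n\ge9m$. □

### 3.4 Tightness of Our Converses

The gain $\kappa$ cannot be improved, even by surrogates with a larger constant.

**Theorem 3.3.** *For every $K\ge2$, there is a constant $C_K$ with the following property. Under the assumptions of Theorem 3.2, suppose that $H\ge C_K$ and that*

*(a) $H\ge\kappa^2$, or (b) $\delta'\le\epsilon\delta^{1/4}/n$.*

*Then some $(m,\epsilon,\delta)$-GP mechanism on $n$ bits has no $K\epsilon$-surrogate that satisfies $(\epsilon/(10\kappa),\ \delta')$-DP.*

PROOF. **The mechanism.** Set
$$k=\lceil4\kappa\rceil,\qquad w=\frac\epsilon k,\qquad p=\frac{e^w}{1+e^w},\qquad n_0=m\lceil H^{3/4}\rceil,\qquad s=k\lfloor\sqrt H/3\rfloor .$$
Then $k\le\min\{5\kappa,4m\}$ and $1/2<p<3/5$. For large $H$, we also have $s\le n_0\le n$.

On input $x\in\{\pm1\}^n$, the mechanism $\mathcal A$ samples a uniform $s$-subset $S$ of $\{1,\dots,n_0\}$. It outputs $y\in\{0,\pm1\}^{n_0}$ with $y_i=0$ outside $S$. Independently for each $i\in S$, it sets $y_i=x_i$ with probability $p$ and $y_i=-x_i$ otherwise.

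For two $m$-neighbors, the likelihood ratio is at most $e^\epsilon$ unless $S$ contains more than $k$ changed positions. That event is impossible if $\kappa=m$. Otherwise, its probability is at most
$$\binom mk\Big(\frac s{n_0}\Big)^k\le\Big(\frac{ems}{kn_0}\Big)^k\le H^{-k/4}\le\delta .$$
Thus $\mathcal A$ satisfies $(m,\epsilon,\delta)$-GP.

**Counting agreements.** Suppose that a $K\epsilon$-surrogate $\mathcal B$ satisfies $(w/2,\delta')$-DP. Since $w/2\ge\epsilon/(10\kappa)$, it is enough to rule this out. Fix the bits after position $n_0$ and draw the others uniformly. Let $\pi(x,y)$ be the joint law of the input and the output of $\mathcal B$. Let $\pi_a$ be the probability that $y_i=x_i$ for exactly $a$ indices. By Definition 2.2,
$$\pi_a=e^{\psi_a}\binom sap^a(1-p)^{s-a}\qquad\text{with }|\psi_a|\le K\epsilon .$$
Let $x^{(i)}$ denote $x$ with bit $i$ flipped. Summing the DP inequality over $x$ and $i\le n_0$ gives
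$$\sum_{x,y,i}\big(\pi(x,y)-e^{w/2}\pi(x^{(i)},y)\big)_+\le n_0\delta'.$$

Keep only the triples with $y_i=x_i$, and group them by the number $a$ of agreements. Within a group, the terms $\pi(x,y)$ sum to $a\pi_a$. The terms $\pi(x^{(i)},y)$ sum to $(s-a+1)\pi_{a-1}$, because a pair with $a-1$ agreements has $s-a+1$ sampled positions that disagree. Therefore,
$$\sum_{a=1}^s a\pi_a\,(1-e^{-z_a})_+\le n_0\delta',\qquad z_a=\frac w2+\psi_a-\psi_{a-1}. \tag{8}$$

Let $j=\lceil4K+2\rceil k$, and restrict the sum to $\lceil ps\rceil<a\le\lceil ps\rceil+j$. This range lies within $\{1,\dots,s\}$ for large $H$. On it, the $z_a$ sum to at least $jw/2-2K\epsilon\ge\epsilon$. The function $1-e^{-z}$ is subadditive for $z\ge0$, so the terms $(1-e^{-z_a})_+$ sum to at least $1-e^{-\epsilon}\ge\epsilon/2$.

On the same range, $a\ge s/2$, and Lemma A.2 gives
$$a\pi_a\ge\tfrac14\exp\big(-K-6(j+1)^2/s\big).$$
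Since $s\ge k\sqrt H/6$, we have $6(j+1)^2/s\le K'\kappa/\sqrt H$ with $K'=2880(K+1)^2$. Using $n_0\le2mH^{3/4}$ in (8), we arrive at
$$\frac\epsilon8\exp\Big(-K-\frac{K'\kappa}{\sqrt H}\Big)\le n_0\delta'\le2H^{-1/4}\min\{n\delta',\epsilon\}. \tag{9}$$

Under (a), the left side is at least $\epsilon e^{-K-K'}/8$, and the right side is at most $2\epsilon H^{-1/4}$. Under (b), the right side is at most $2\epsilon\delta^{1/4}H^{-1/4}$. The left side is at least $\epsilon e^{-K}\delta^{1/4}/8$ once $\sqrt H\ge4K'$, because $\kappa\le\ln(1/\delta)$. In both cases, (9) fails when $H$ exceeds a constant depending only on $K$. □

**Corollary 3.1.** *There is an absolute constant $C$ such that the following holds for $\epsilon\le1$, $n\ge Cm$, and $\delta\le(\epsilon/(1800n))^4$. Let $\epsilon^*$ be the infimum of those $\epsilon'$ for which every $(m,\epsilon,\delta)$-GP mechanism on $n$ records has an $(\epsilon',1800\sqrt\delta)$-DP $2\epsilon$-surrogate. Then*
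$$\epsilon^*=\Theta\Big(\frac\epsilon m\max\Big\{1,\frac{\ln\binom nm}{\ln(1/\delta)}\Big\}\Big).$$

PROOF. For $\delta'=1800\sqrt\delta$, condition (b) holds and $H=n/m$. Apply Theorems 3.2 and 3.3, and use $\ln\binom nm=\Theta(m\ln(n/m))$. □

In this range, surrogates with parameter $O(\epsilon/m)$ always exist if and only if $\delta\le\binom nm^{-\Omega(1)}$.

**Remark.** The implication in Theorem 3.1 can be reversed for randomized response, so composition is the appropriate benchmark. Let $\mathcal A$ apply randomized response to each of $n$ bits, and let $\mathcal B$ be a $\lambda$-surrogate. Then $\mathrm{KL}(\mathcal B(x)\|\mathcal A(x))\le\lambda$. Since $\mathcal A(x)$ is a product distribution, the divergences of the $n$ marginals sum to at most $\lambda$. By averaging, there are $x$ and $i$ such that the $i$-th marginal divergence is at most $2\lambda/n$ at both $x$ and $x^{(i)}$.

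By Pinsker's inequality, the $i$-th output bits of $t\le n$ runs on either input are within total variation distance $\sqrt{t\lambda/n}$ of $t$ independent randomized responses. Hence, if $t$ runs of $\mathcal B$ are $(\epsilon',\delta')$-DP, then $\mathcal A$ is $(t,\ \epsilon',\ \delta'+(1+e^{\epsilon'})\sqrt{t\lambda/n})$-GP.

## 4 APPLICATIONS

### 4.1 Noise for Arbitrary Vector Queries

Theorem 3.1 turns error lower bounds for individual DP into noise lower bounds for GP. The query need not be linear, and the noise distribution may depend on the data.

**Theorem 4.1.** *Let $F$ be a query with values in $\mathbb R^d$, and let $\mathcal A$ be an $(m,\epsilon,\delta)$-GP mechanism with values in $\mathbb R^d$. There is a $(4\epsilon,(4m+e^{4\epsilon})\sqrt\delta)$-DP mechanism $\mathcal M$ such that*
$$\mathbb E\|\mathcal M(D)-F(D)\|_2^2\le\sigma^2\Big(e^{2\epsilon}\frac dm+(e^{2\epsilon}-1)^2\Big)$$
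*on every dataset $D$ for which $\mathcal A(D)$ has mean $F(D)$ and covariance at most $\sigma^2I$.*

PROOF. Let $\mathcal M$ average the $m$ runs in Theorem 3.1. Its total variance is at most $\mathbb E\|\mathcal B(D)-F(D)\|_2^2/m\le e^{2\epsilon}d\sigma^2/m$. Since $|b_D-f_D|\le(e^{2\epsilon}-1)f_D$, its bias in any unit direction $u$ is at most
$$(e^{2\epsilon}-1)\,\mathbb E|\langle u,\mathcal A(D)-F(D)\rangle|\le(e^{2\epsilon}-1)\sigma.\qquad\square$$

For $\epsilon\le1$ and $m\le d$, the root mean squared error per coordinate is $O(\sigma/\sqrt m)$.

### 4.2 Sample Complexity of Statistical Tasks

A *statistical task* specifies a family of distributions on records and a set of acceptable outputs for each distribution. A mechanism solves the task with failure probability $\zeta$ if, on independent samples from any member of the family, its output is acceptable with probability at least $1-\zeta$.

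**Theorem 4.2.** *Let $\epsilon\le1$, $n\ge9m$, $\delta\le1/n$, and $\kappa=\min\{m,\ \ln(1/\delta)/\ln(n/m)\}$.*

*(i) Suppose that a task is solved under $(m,\epsilon,\delta)$-GP with $n$ samples and failure probability $\zeta$. Then it is solved under $(\epsilon/m,\ \kappa\sqrt\delta/m)$-DP with $\lceil1800m/\kappa\rceil n$ samples and failure probability $e^{2\epsilon}\zeta$.*

*(ii) Suppose that $n/m\ge(720\kappa/\epsilon)^4$. Some task is solved under $(m,\epsilon,\delta)$-GP with $n$ samples and failure probability $1/100$, yet for every $0<\epsilon'\le1$, solving it under $(\epsilon',\delta')$-DP with failure probability $1/2$ requires at least*
$$\min\Big\{\frac1{\delta'},\ \frac{n\epsilon}{216\,\kappa\,\epsilon'}\Big\}$$
*samples.*

PROOF. For (i), run the surrogate from (7) on a uniformly random subsample of size $n$, in random order. The subsample is again an independent sample, so the failure probability is at most $e^{2\epsilon}\zeta$. The sampling rate is at most $\kappa/(1800m)$. The privacy claim follows from Lemma A.3 and the inequality $e^z-1\le14z$ for $0\le z\le4$.

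**The task for (ii).** Let $k=\lceil2\kappa\rceil$, $w=\epsilon/(3k)$, and $s=\lfloor\frac12\sqrt{n/m}\rfloor$. The assumptions give
$$\epsilon/(9\kappa)\le w\le1/6,\qquad w^2s\ge1600 .$$
For an unknown $\theta\in\{\pm1\}^n$, a record is a pair $(i,\theta_i)$ whose key $i$ is uniform on $\{1,\dots,n\}$. An output $y\in\{0,\pm1\}^n$ is acceptable if it has at most $s$ nonzero entries and $W:=\langle y,\theta\rangle\ge ws/4$.

**A GP solution.** Sample a uniform set of $s$ keys. For each sampled key $i$, let $v_i\in\{0,\pm1\}$ be the sign of the sum of its labels in the dataset. Independently output $y_i\in\{\pm1\}$ with mean $wv_i$. Set the other entries to zero.

Replacing $m$ records affects at most $2m$ keys. Each affected key that is sampled contributes a likelihood ratio of at most $(1+w)/(1-w)\le e^{\epsilon/k}$. If $\kappa=m$, at most $k$ affected keys can be sampled. Otherwise, more than $k$ are sampled with probability at most $(2ms/n)^k\le(m/n)^\kappa=\delta$. The mechanism therefore satisfies $(m,\epsilon,\delta)$-GP.

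Each key appears among the $n$ records with probability at least $1/2$, and the appearances of distinct keys are negatively correlated. Given the sampled keys, $W$ thus has mean at least $ws/2$ and variance at most $s$. By Chebyshev's inequality, the failure probability is at most $16/(w^2s)\le1/100$.

**The lower bound.** Consider an $(\epsilon',\delta')$-DP solution with $n'\le1/\delta'$ samples. By post-processing, we may assume that its output is always a vector in $\{0,\pm1\}^n$ with at most $s$ nonzero entries. Put $r=n'/n$ and $\rho=r\epsilon'$. It suffices to prove $\rho\ge w/24$, so we may assume $\rho\le1/6$. Draw $\theta$ uniformly.

Fix $i$ and the other coordinates of $\theta$. Let $Q_\pm$ be the output laws for $\theta_i=\pm1$. Let $Q_0$ be the output law when the records are drawn conditionally on having a key other than $i$.

We use a coupling as in [14]. A dataset for $Q_\pm$ is obtained from a dataset for $Q_0$ by independently overwriting each record with $(i,\pm1)$ with probability $1/n$. The number $J$ of overwritten records is binomial and independent of the original dataset. Lemma 2.1 gives
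$$\mathbb E[e^{-\epsilon'J}]\,Q_0(O)-r\delta'\le Q_\pm(O)\le\mathbb E[e^{\epsilon'J}]\,Q_0(O)+\delta'\,\mathbb E[Je^{\epsilon'J}].$$
Here $\mathbb E e^{-\epsilon'J}\ge e^{-\rho}$, $\mathbb Ee^{\epsilon'J}\le e^{2\rho}$, and $\mathbb E[Je^{\epsilon'J}]\le re^{1+2\rho}$. Hence $Q_\pm(O)\le e^{3\rho}Q_\mp(O)+6r\delta'$.

The function $\varphi_i(y)=y_i\sum_{j\ne i}y_j\theta_j$ does not involve $\theta_i$, and $|\varphi_i|\le s$. Pointwise,
$$|Q_+-Q_-|\le(e^{3\rho}-1)\min\{Q_+,Q_-\}+(Q_+-e^{3\rho}Q_-)_++(Q_--e^{3\rho}Q_+)_+ .$$
Multiplying by $|\varphi_i|/2$, summing over outputs, and averaging over the other coordinates of $\theta$ gives
$$\mathbb E[\theta_i\varphi_i]\le2\rho\,\mathbb E|\varphi_i|+6r\delta's.$$
Now $W^2=\sum_i(y_i^2+\theta_i\varphi_i)$ and $\sum_i|\varphi_i|\le s(|W|+1)$. Therefore,
$$\mathbb EW^2\le s+2\rho s(\mathbb E|W|+1)+6n'\delta's\le8s+2\rho s\sqrt{\mathbb EW^2}.$$
It follows that $\sqrt{\mathbb EW^2}\le2\rho s+\sqrt{8s}\le2\rho s+ws/12$. Success with probability $1/2$ gives $\sqrt{\mathbb EW^2}\ge ws/6$. Hence $\rho\ge w/24$. □

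**Remark.** By Lemma 2.1, the mechanism in (i) is $(m,\epsilon,e\kappa\sqrt\delta)$-GP through black-box conversion. Conversely, let $m\ge5$ and $\delta_1\le1/n$. By Lemma 2.2, any black-box route to $(m,\epsilon,\delta_1)$-GP needs at least $nm/(1080\kappa)$ samples for the task in (ii). For $\delta\le n^{-3}$, this includes $\delta_1=e\kappa\sqrt\delta$, so the two bounds match.

Taking $(\epsilon',\delta')=(\epsilon,\delta)$ in (ii) also shows that GP costs at most $216\kappa$ times as many samples as individual DP on this task.

## 5 RELATED WORK

Conversions from individual to group guarantees are known for approximate DP [8], concentrated DP [5], Rényi DP [17], and $f$-DP [7]. Some are tight, in the sense that a suitable mechanism attains the converted bound. This does not say whether conversion is an optimal way to *design* a GP mechanism.

Jiang et al. [13], Ganesh [11], and Schuchardt et al. [19] analyze subsampled mechanisms directly, and Ganev et al. [12] do so for synthetic data mechanisms. These results sharpen the accounting for a given mechanism. Bun, Nelson, and Stemmer [4] show that group privacy behaves like composition in the local model. Theorem 3.1 shows that one direction of this relationship holds for all mechanisms after passing to a surrogate. We know of no published converse of this kind for $(m,\epsilon,\delta)$-GP.

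The closest general construction is the extension theorem of Borgs, Chayes, Smith, and Zadik [3] for pure DP. Our passage from dual weights to Markov chains is inspired by Ball's method for Lipschitz extension [1] and its development by Mendel and Naor [16]. The clipped power means in Lemma 3.1 are what allow it to tolerate exceptional events. Lemma 3.2 builds on [10, 15], as noted above. The task in Section 4.2 is a form of the guessing game with abstentions used in one-run auditing [20].

## 6 CONCLUSION

Up to a bounded reweighting of outputs and a loss in $\delta$, privacy for groups of size $m$ implies individual privacy for $m$ runs. It need not imply an individual parameter near $\epsilon/m$. In the ranges of Corollary 3.1 and Theorem 4.2, the worst-case shortfall is of order $m/\kappa$, and subsampled mechanisms attain it.

Two questions remain. We have not determined the optimal individual guarantee outside the conditions of Theorem 3.3, in particular when $H<\kappa^2$ and $\delta'>\epsilon\delta^{1/4}/n$. We also do not know which efficient GP mechanisms have efficient surrogates.

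## A USEFUL LEMMAS

**Lemma A.1** (Fan [9]). *Let $\mathcal C$ be a nonempty compact convex subset of a topological vector space, and let $\{\Psi_e\}$ be real-valued, convex, lower semicontinuous functions on it. If every finite convex combination of these functions is nonpositive at some point, then all of them are nonpositive at a common point.*

**Lemma A.2** (Binomial probabilities). *For $0<p<1$ and integers $s\ge1$ and $0\le a\le s$,*
$$\binom sap^a(1-p)^{s-a}\ge\frac1{s+1}\exp\Big(-\frac{(a-ps)^2}{sp(1-p)}\Big).$$

This is the type-counting bound [6, Section 11.1], followed by the inequality $\mathrm{KL}\le\chi^2$.

**Lemma A.3** (Sampling without replacement [2]). *Let a mechanism on $n$ records be $(\epsilon_0,\delta_0)$-DP. Running it on a uniformly random, randomly ordered subsample of $n$ out of $n'$ records is $(\ln(1+q(e^{\epsilon_0}-1)),\ q\delta_0)$-DP, where $q=n/n'$.*

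## B PROOF OF LEMMA 2.2

We iterate a testing curve, as in the group privacy theorem of [7]. Let $(P,Q)$ be a related pair. For $x\in[0,1]$, define
$$g(x)=\max\{\mathbb E_P\varphi:\ 0\le\varphi\le1,\ \mathbb E_Q\varphi=x\},\qquad\Delta(x)=g(x)-x .$$
The maximum is attained by the Neyman–Pearson lemma. The function $\Delta$ is nonnegative and concave.

Fix $x\le1/8$, and set $x_0=x$ and $x_{j+1}=g(x_j)$. Consider the mechanism on bits that outputs a Bernoulli variable with mean $x_j$ when exactly $j$ of the first $m$ bits are ones. On 1-neighbors, its pair of output laws is a randomized image of $(P,Q)$ or of $(Q,P)$. It therefore meets the guarantee, and so $x_m\le e^\epsilon x+\delta\le1/2$.

Concavity gives $\Delta(z)\ge\Delta(x)/2$ for $x\le z\le1/2$. Thus
$$m\Delta(x)/2\le x_m-x\le2\epsilon x+\delta,$$
which shows that $\Delta(x)\le(4\epsilon x+2\delta)/m$ for $x\le1/8$. For $x>1/8$, concavity gives
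$$\Delta(x)\le8x\,\Delta(1/8)\le(4\epsilon+16\delta)x/m\le5\epsilon x/m.$$
Hence $P(O)\le g(Q(O))\le e^{5\epsilon/m}Q(O)+2\delta/m$ for every event $O$. □
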